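# The Price of Ex-post Error Bounds for Learning under Censored Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under censored feedback, a learner sees new labels only above its decision threshold. Its evidence about rejected applicants therefore comes from the initial sample that also selected the threshold. Yang, Payani and Naghizadeh proposed *ex-post* Dvoretzky–Kiefer–Wolfowitz (DKW) bounds for this setting, stated for the realized threshold and the realized sample counts. We determine, up to constants, how tight such bounds can be when the threshold minimizes the training error. We first show that, without exploration or a record of rejected scores, every ex-post valid confidence band has a vacuous lower envelope for the qualified applicants in the censored region. This holds under every data distribution and for every sample size. We then prove a distribution-free ex-post DKW inequality with one additional term, which measures the instability of the threshold. Finally, with $n$ initial samples, $K$ explored arrivals and $L\ge K$ logged scores, we show that the optimal worst-case expected width is of order

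$$\frac1{1+L}+\frac{\log\big(2+n/(1+K)\big)}{\sqrt{n+K}}.$$

An ex-ante band needs only width $O((n+K)^{-1/2})$.

## 1 Introduction

A bank that lends only to applicants above a score threshold never learns whether the others would have repaid. Yang, Payani and Naghizadeh [1] studied how this *censored feedback* affects error bounds for cumulative distribution functions (CDFs), and through them generalization. They split the score axis at the threshold, apply the DKW inequality on each side, and reassemble the two bounds. The censored side leaves an error that later admissions cannot reduce, but that vanishes as the initial sample grows.

Their main bounds are *ex post*: they refer to the threshold that the bank actually deployed. The argument treats the initial samples below that threshold as IID, which is justified if the threshold is independent of those samples. In the model of [1], however, it is learned from them. We ask what the best ex-post bound is for the threshold that minimizes the training error, and how much exploration that bound requires.

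**Our approach.** Given the learned threshold, the samples below it satisfy a ballot condition. Reading downward from the threshold, qualified applicants never outnumber unqualified ones. This condition can remove an arbitrarily large group of qualified applicants from the sample without a trace. It can also tilt the sample when a distant threshold nearly ties with the learned one. These two effects give our lower bounds. For the upper bound, we split the censored region into geometrically growing subdomains and resample each as far as the ballot condition allows.

**Summary of findings and contributions**

1. Without exploration or logged scores, no ex-post valid band improves on the trivial lower bound of zero for the CDF of qualified applicants in the censored region (Theorem 1).
2. With any number of logged scores, there is a distribution under which the width exceeds $\eta\ge n^{-1/2}$ with probability at least of order $1/(\eta\sqrt n)$. This persists until the explored data alone can achieve accuracy of order $\eta$ (Theorem 2).
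3. We prove an ex-post DKW inequality (Theorem 3) whose width matches both lower bounds (Theorem 4).
4. The same rate governs ex-post certificates for the excess risk of the deployed classifier (Corollary 1).

## 2 Related Works

Our starting point is [1]. By comparing two upper bounds, its authors find that exploration must exceed a minimum frequency before it helps. They also observe numerically that ex-ante bounds can be tighter than ex-post ones. We prove lower bounds, valid for all procedures, that give both observations an information-theoretic counterpart. Other work on censoring includes a DKW inequality for the Kaplan–Meier estimator [2], the value of limited exploration in inventory problems [3], the use of rejected applicants' features in retraining [4], and tail-risk certification [5]. To our knowledge, none of these requires coverage conditional on a learned threshold.

Such coverage is the goal of selective inference [6, 7]. The closest work there is that of Andrews, Kitagawa and McCloskey [8], who study inference after estimating a break or threshold through a Gaussian limit. Kivaranovic and Leeb show that Gaussian polyhedral intervals can have infinite expected length [9], and that held-out data or randomization bounds their length [10]. The mechanism in our Theorem 2 is a discrete version of the one in [9]. We differ in treating entire CDFs, arbitrary distributions and finite samples, with matching bounds over all valid procedures.

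Theorem 1 is in the spirit of Bahadur and Savage [11]. Their hidden mass escapes the sample because it is small. Ours can be large, and escapes because of the conditioning.

Lastly, our upper bound adapts four known ideas: ghost samples [12], distance to instability as a certificate [13], factorial-moment tail bounds [14], and Nazarov's method for bounding the probability of near ties [15].

## 3 Problem Setting

**The data.** An applicant is a pair $(X,Y)\sim P$, with score $X\in\mathbb R$ and label $Y\in\{0,1\}$, where $1$ means qualified. The distribution $P$ is arbitrary. Let $\mu$ be the law of $X$, let $p_y=P(Y=y)$, and let $F^y$ be the CDF of $X$ given $Y=y$. We estimate

$$H^y(x)=p_yF^y(x)=P(X\le x,\,Y=y).$$

**The learning algorithm.** The learner draws $n$ IID applicants, of whom $n_y$ have label $y$, and forms the empirical versions $H^y_n$. Let $\mathrm{err}(x)$ count the training errors of the rule that accepts scores at least $x$. The learner deploys the largest minimizer $\hat\theta\in(-\infty,+\infty]$ of $\mathrm{err}$, which is a sample score or $+\infty$.

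The *censored region* is $(-\infty,\hat\theta)$. It contains $m_y$ initial samples with label $y$, and its true label-$y$ mass is $a_y=H^y(\hat\theta-)$. We write $G^y$ for the law of $X$ given $Y=y$ and $X<\hat\theta$, with $\hat\theta$ held fixed.

**Data collected after deployment.** The learner has three further sources of information.

- *Disclosed region.* It is told $p_0,p_1$ and the restriction of $P$ to scores at least $\hat\theta$. This dominates any number of ordinary admissions. It also determines $a_0$ and $a_1$, whose counterparts appear in the bounds of [1].
- *Exploration.* It sees $K$ fresh IID pairs $(X,Y)$. Pure exploration of $T$ arrivals at frequency $\epsilon$ gives $K\approx\epsilon T$. Bounded exploration reveals less, so our lower bounds apply to it too.
- *Logging.* It sees the scores of $L\ge K$ fresh arrivals, including the $K$ explored ones. Keeping only admitted applicants, as the estimators of [1] do, gives $L=K$. Keeping every score gives $L=T$.

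**Ex-post validity.** A *band* is a pair of envelopes $\underline H^y\le\overline H^y$ for each label, computed from this information and possibly randomized. Its width is

$$w=\max_y\sup_{x<\hat\theta}\big(\overline H^y(x)-\underline H^y(x)\big).$$

**Definition 1.** Let $\mathcal C=(\hat\theta,n_0,n_1,m_0,m_1)$. A band is *ex-post valid* if, for every $P$, almost surely

$$\mathbb P\big(\underline H^y\le H^y\le\overline H^y\text{ on }(-\infty,\hat\theta)\text{ for }y=0,1\ \big|\ \mathcal C\big)\ge1-\delta.$$

**Remark 1.** This is how we formalize the ex-post viewpoint of [1]. Theorem 2 there fixes the threshold and the counts, and Corollary 2 there averages that theorem over them by the law of total probability. *Ex-ante* validity drops the conditioning.

Throughout, $\delta\in(0,1/10]$ is fixed, $\|\cdot\|$ is the supremum norm, and $1/0=\infty$. The positive constants $c,C$, and those implicit in $\asymp$, depend at most on $\delta$.

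We use the DKW inequality [16, 17]. If $\Lambda_N$ is the empirical CDF of $N$ IID draws from $\Lambda$, then

$$\mathbb P(\|\Lambda_N-\Lambda\|\ge\eta)\le2e^{-2N\eta^2},\qquad\text{and hence}\qquad \mathbb E\|\Lambda_N-\Lambda\|\le\sqrt{\pi/(2N)}.$$

It applies to $H^y$ by sending scores with the other label to $+\infty$. Pooling the initial and explored samples thus gives an ex-ante band of width $C/\sqrt{n+K}$.

## 4 Lower Bounds on CDF Errors (Ex-post Analysis)

We first identify the law of the censored samples. All proofs are in Appendix A. For $x<\hat\theta$, let

$$W(x)=\mathrm{err}(x)-\mathrm{err}(\hat\theta)=\#\{i:X_i\in[x,\hat\theta),Y_i=0\}-\#\{i:X_i\in[x,\hat\theta),Y_i=1\}.$$

The *ballot event* $\mathcal B$ is that $W(x)\ge0$ for all $x<\hat\theta$. Let $\mathcal G$ consist of the initial labels, the indices of the censored samples, and the other initial scores. Note that $\mathcal G$ determines $\mathcal C$.

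**Lemma 1 (Censored Region).**

(a) Given $\mathcal G$, the censored scores are distributed as independent draws from the laws $G^{Y_i}$, conditioned on $\mathcal B$.

(b) Suppose two distributions have the same $p_y$ and agree on scores above $g$. Then, on $\{\hat\theta>g\}$, they admit the same conditional law of $\mathcal G$ given $\mathcal C$.

**Ignoring the ballot event.** Suppose label-0 scores equal $1$, while label-1 scores equal $0,2,3$ with probabilities $\frac14,\frac14,\frac12$. With $n$ divisible by four, condition on $\hat\theta=3$, $n_1=n/2$ and $m_1=n/4$. The censored fraction of label-1 samples is then exactly right. But $\mathcal B$ excludes the score $2$, so the empirical value of $F^1(0)$ is $\frac12$ instead of $\frac14$. This error occurs with conditional probability one. The bound in [1, Theorem 2], applied at the equivalent threshold $2.5$, is exponentially small in $n$.

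The conditioning event in this example is rare. We next show that a learner cannot distinguish such events from typical ones.

### 4.1 Mass hidden below the threshold

**Theorem 1.** Fix any ex-post valid band, any $P$ and any $n$. Almost surely,

$$\mathbb P\Big(w\ge\min\Big\{a_1,\frac1{4L}\Big\}\ \Big|\ \mathcal C\Big)\ge\frac34-2\delta.$$

If $L=0$, then moreover

$$\mathbb P\big(\underline H^1(x)\le0\text{ for all }x<\hat\theta\ \big|\ \mathcal C\big)\ge1-\delta.$$

For instance, take the equally likely classes $N(9,1)$ and $N(10,1)$ used in [1]. With $L=0$, the resulting lower bound on the width for $F^1$ tends to $\Phi(-1/2)\approx0.31$ as $n\to\infty$. Neither more initial data nor more admissions removes it.

### 4.2 Near ties between thresholds

Logging scores exposes hidden mass. It does not address our second obstruction, in which only the labels change.

**Theorem 2.** Let $P_0$ have scores uniform on $\{1,2,3\}$, with $P_0(Y=1\mid X)$ equal to $\frac12,\frac12,1$ respectively. For every ex-post valid band, every $L$, every $n\ge C$ and every $0<\eta\le c/\sqrt{1+K}$,

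$$\mathbb P_{P_0}(w\ge\eta)\ge c\min\Big\{1,\frac1{\eta\sqrt n}\Big\}.$$

Thus, in this range of $\eta$, obtaining width below $\eta$ except with a small probability $\beta$ takes at least order $(\eta\beta)^{-2}$ initial samples.

## 5 Matching Upper Bounds (Ex-post Analysis)

### 5.1 An ex-post DKW inequality

We begin with a single subdomain. The following lemma shows that the DKW inequality survives conditioning on any event, however rare, up to a term that depends on how deep the sample lies inside that event.

**Lemma 2 (Stable Conditioning).** Let $Z=(Z_1,\dots,Z_N)$ be IID on an interval $B$, with CDF $\Lambda$ and empirical CDF $\Lambda_Z$. Let $E\subseteq B^N$ have positive probability. Let $D:E\to[0,\infty]$ be measurable and such that $z'\in E$ whenever $z\in E$, $z'\in B^N$ and $N\|\Lambda_z-\Lambda_{z'}\|\le D(z)$. Then for $\ell\ge1$, with probability at least $1-e^{-\ell}$ given $Z\in E$,

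$$\|\Lambda_Z-\Lambda\|\le1206\max\big\{\sqrt{\ell/N},\ \ell/D(Z)\big\}.$$

The ballot event has almost no slack next to the threshold, so one application of Lemma 2 is not enough. We therefore weigh the slack $W(x)$ against the distance from $x$ to the threshold. Let $v(x)=\mu([x,\hat\theta))$, let $v_n(x)$ be the fraction of initial scores in that interval, and let $d=v+v_n$. The *instability* of the threshold is

$$\rho=\sup_{x<\hat\theta:\ d(x)>0}\min\Big\{d(x),\ \frac{d(x)^{2/3}}{W(x)}\Big\}.$$

It is small when every threshold well below $\hat\theta$ makes many more training errors than $\hat\theta$.

**Theorem 3.** There is an absolute constant $C$ such that, for every $P$, every $n$ and every integer $\ell\ge1$, the following holds almost surely. With probability at least $1-7e^{-\ell}$ given $\mathcal C$, for both labels,

$$\sup_{x<\hat\theta}|H^y_n(x)-H^y(x)|\le\underbrace{\Big|a_y-\frac{m_y}n\Big|}_{\text{scaling error}}+\underbrace{C\sqrt{\ell/n}}_{\text{sampling error}}+\underbrace{C\ell\rho}_{\text{selection error}}.$$

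The first two terms have counterparts in [1]. The third is typically no larger than the second, whatever the distribution.

**Proposition 1.** For every $P$, $n$ and $\eta>0$, we have $\mathbb P(\rho>\eta)\le C/(\eta\sqrt n)$.

### 5.2 How much exploration does an ex-post bound need?

The only unknown in $\rho$ is the law of the scores, and it is needed only up to a constant factor. Estimating it from the logged scores gives our main result.

**Theorem 4.** For $n\ge C$ and $L\ge K\ge0$,

$$\inf_{\text{ex-post valid bands}}\ \sup_P\ \mathbb E[w]\ \asymp\ \underbrace{\frac1{1+L}}_{\text{hidden mass}}+\underbrace{\frac{\log\big(2+n/(1+K)\big)}{\sqrt{n+K}}}_{\text{sampling and near ties}}.\tag{1}$$

One band attains this rate and also satisfies $\mathbb P(w>\eta)\le C/(\eta\sqrt n)+Ce^{-cL\eta}$ for all $P$ and $\eta>0$.

When only admitted applicants are kept ($L=K$), there are three regimes.

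| Explored arrivals | Optimal ex-post expected width | Ex-ante DKW width |
|---|---|---|
| $K\le\sqrt n/\log n$ | $1/(1+K)$ | $n^{-1/2}$ |
| $\sqrt n/\log n\le K\le n$ | $n^{-1/2}\log(2n/K)$ | $n^{-1/2}$ |
| $K\ge n$ | $K^{-1/2}$ | $K^{-1/2}$ |

In the first regime, the width falls faster than the rate $K^{-1/2}$ that the explored data could achieve alone. Their role there is to rule out hidden mass, which makes the initial sample usable.

We obtain two minimum levels of exploration. To have width $O(n^{-1/2})$ with probability $0.9$, order $\sqrt n$ explored arrivals are necessary and sufficient. To have that width in expectation, order $n$ are necessary and sufficient. Logging can replace exploration for the first purpose, but not for the second.

## 6 Generalization Guarantees (Ex-post Analysis)

Let $R(x)=P(X<x,Y=1)+P(X\ge x,Y=0)$ be the risk of threshold $x$. An *ex-post certificate* is a statistic $\mathcal E\ge0$ such that, for every $P$, almost surely

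$$\mathbb P\big(R(\hat\theta)-\inf_xR(x)\le\mathcal E\ \big|\ \mathcal C\big)\ge1-\delta.$$

**Corollary 1.**

(a) If $L=0$, every ex-post certificate satisfies $\mathbb P(\mathcal E\ge a_1\mid\mathcal C)\ge1-\delta$ almost surely, under every $P$.

(b) If $n\ge C$ and $K\le n$, the smallest achievable value of $\sup_P\mathbb E[\mathcal E]$ has the order in (1).

In words, a bank that neither explores nor logs scores can never rule out, ex post, that a slightly lower threshold would recover nearly all of its wrongly rejected applicants at almost no cost.

## 7 Conclusion, Limitations and Future Work

We determined the optimal order of ex-post CDF bounds and excess-risk certificates under censored feedback. Learning the threshold creates two obstructions, hidden mass and near ties, and Theorem 4 shows that these account for the whole minimax rate.

**Limitations.** Our results concern exact minimization of the training error with the stated tie-breaking rule. A threshold chosen independently of the sample is unaffected, and a holdout set acts like $K$ explored arrivals. The lower bounds use validity over all distributions, and a known bound on the score density would exclude the construction behind Theorem 1. Our band uses the masses $a_y$. If $p_y$ is known, estimating them from $T$ arrivals adds $O(T^{-1/2})$ to its width. We have not optimized the constants.

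**Other future work.** Lemma 2 allows any conditioning event, but our subdomains use the ordering of the real line. The optimal ex-post width for linear classifiers in higher dimensions remains open.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Fix the labels and an index set $I$. Let $\theta$ be the smallest score outside $I$, or $+\infty$ if there is none. The censored index set equals $I$, and then $\hat\theta=\theta$, exactly when three conditions hold:

1. $X_i<\theta$ for all $i\in I$;
2. these scores satisfy the ballot condition at $\theta$;
3. $\mathrm{err}(x)>\mathrm{err}(\theta)$ for all $x>\theta$.

Given the first condition, the third involves only scores outside $I$. Independence now gives (a).

Integrating out the scores in $I$ yields the probability of the first two conditions, which is a function of $(\theta,m_0,m_1)$. Hence, on $\{\hat\theta>g\}$, the two laws of $\mathcal G$ in (b) have $\mathcal C$-measurable densities with respect to a common measure. Such densities cancel on conditioning on $\mathcal C$. ∎

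### A.2 Proof of Theorem 1

For rational $g$ and rational $\gamma\in(0,1)$, define $P_{g,\gamma}$ as follows. Draw $(X,Y)\sim P$ and, if $Y=1$, replace $X$ by $\max(X,g)$ with probability $\gamma$.

Since $P_{g,\gamma}\ge(1-\gamma)P$, null sets under $P_{g,\gamma}$ are null under $P$. So for $P$-almost every value of $\mathcal C$, conditional coverage holds under all these countably many distributions. Fix such a value, write $\theta=\hat\theta$, and take $g<\theta$. We may assume $a_1>0$, since otherwise the claims are immediate. We compare the learner's information under $P$ and under $P_{g,\gamma}$.

*Other data.* The disclosed-region information is identical. By Lemma 1(b), so is the conditional law of $\mathcal G$. The laws of the fresh arrivals differ in total variation by at most $L\gamma a_1$.

*Censored scores.* Under $P_{g,\gamma}$, the law $G^0$ is unchanged, and $G^1$ becomes $(1-\gamma)G^1+\gamma\widetilde G$ for a law $\widetilde G$ on $[g,\theta)$. Consider the independent draws of Lemma 1(a) before conditioning.

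The probability that $\mathcal B$ holds and no draw uses $\widetilde G$ is $(1-\gamma)^{m_1}\pi$, where $\pi>0$ is the ballot probability under $P$. Given this event, the scores have exactly their conditional law under $P$. If some draw uses $\widetilde G$, then $\mathcal B$ requires a label-0 score in $[g,\theta)$. The two conditional laws therefore differ in total variation by at most

$$\frac{m_0\,G^0([g,\theta))}{(1-\gamma)^{m_1}\pi},$$

which tends to zero as $g\uparrow\theta$.

Coverage under $P_{g,\gamma}$ implies $\underline H^1\le(1-\gamma)H^1$ on $(-\infty,g)$. These events decrease in $g$ and in $\gamma$. Let $g\uparrow\theta$, and then let $\gamma\uparrow\gamma^*=\min\{1,1/(4La_1)\}$. Under $P$, we obtain

$$\mathbb P\big(\underline H^1\le(1-\gamma^*)H^1\text{ on }(-\infty,\theta)\ \big|\ \mathcal C\big)\ge1-\delta-L\gamma^*a_1.$$

For $L=0$, this is the second claim. Intersecting with coverage under $P$ gives $w\ge\gamma^*a_1$ with probability at least $\frac34-2\delta$, which is the first. ∎

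### A.3 Proof of Theorem 2

Let $P_t$ have the same scores as $P_0$, with label probabilities $\frac12-t,\ \frac12+t,\ 1$. Write $m=m_0+m_1$, and call a value of $\mathcal C$ *typical* if

$$\hat\theta=3,\qquad n/2\le m<n,\qquad0\le m_0-m_1\le\sqrt m.$$

By the central limit theorem, typical values have probability at least $c$ under $P_0$ for large $n$. Fix one. The disclosed-region information, the conditional law of $\mathcal G$ and the law of the logged scores do not depend on $t$.

Let $Q_t$ be the conditional law of the censored scores, and let $W=W(2)$. By Lemma 1, $W+m_1$ has the law $\mathrm{Bin}(m,\frac12-t)$ conditioned to be at least $m_1$, and

$$\frac{dQ_t}{dQ_0}=\frac{e^{-\lambda W}}{\mathbb E_{Q_0}e^{-\lambda W}},\qquad\lambda=\lambda(t)=\log\frac{1+2t}{1-2t}.\tag{2}$$

For $t\le1/10$, the derivative of $\lambda$ lies in $[4,5]$. Stirling's formula gives $Q_0(W=j)\le C/\sqrt n$ for all $j$, and $Q_0(W=j)\ge c/\sqrt n$ for $0\le j\le\sqrt n$. With $\phi=\min\{1,1/(\lambda\sqrt n)\}$, summing over $j$ gives

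$$\mathbb E_{Q_0}e^{-\lambda W}\ge c\phi,\qquad\mathbb E_{Q_0}[\lambda We^{-\lambda W}]\le C\phi.$$

In particular, $\lambda\,\mathbb E_{Q_t}W\le C$.

Let $t'=(1+\kappa)t\le1/10$. Since $W\ge0$, we have $dQ_{t'}/dQ_t\ge e^{-(\lambda(t')-\lambda)W}$. Therefore

$$\mathrm{TV}(Q_t,Q_{t'})\le(\lambda(t')-\lambda)\,\mathbb E_{Q_t}W\le C\kappa.$$

Fix $\kappa\in(0,1)$ so that this is at most $1/10$, and set $t=3\eta/\kappa$. The $\chi^2$-divergence of the fresh data under $P_s$ from those under $P_0$ is at most $(1+4s^2)^K-1$. Taking the constant in the assumption on $\eta$ small ensures that $t'\le1/10$, and that the corresponding total variation is at most $1/10$ for $s=t,t'$.

Now draw the censored scores from $Q_t$ and the fresh data from $P_0$. The band covers the CDFs of both $P_t$ and $P_{t'}$ with probability at least $1-2\delta-\frac3{10}\ge\frac12$. Their values of $H^1(1)$ differ by $\kappa t/3=\eta$, so $w\ge\eta$ on this event. By (2), replacing $Q_t$ with $Q_0$ leaves the event with probability at least $\frac12\mathbb E_{Q_0}e^{-\lambda W}\ge c\phi$. Averaging over typical values completes the proof. ∎

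### A.4 Proof of Lemma 2

Write $e(z)=\|\Lambda_z-\Lambda\|$. For $t\in\{1,\frac12,\frac14,\dots\}$ with $t\ge603\sqrt{\ell/N}$, let

$$E_t=\{z\in E:\ t\le e(z)<2t,\ D(z)\ge603\,\ell/t\}.$$

Every $z\in E$ that violates the claimed bound lies in some $E_t$.

Fix $t$ and put $r=\lceil200\ell/t^2\rceil$, so that $r\le201\ell/t^2\le N/6$. Form $Z'$ by replacing a uniformly random set of $r$ coordinates of $Z$ with fresh draws. Let $\Lambda_{\rm out}$ and $\Lambda_{\rm in}$ be the empirical CDFs of the removed and inserted points.

We use Hoeffding's comparison [18, Proposition A.1.9]: a convex function of a sum of vectors sampled without replacement has mean at most its mean under sampling with replacement. Together with DKW, it shows that given $Z$, both $\|\Lambda_{\rm out}-\Lambda_Z\|$ and $\|\Lambda_{\rm in}-\Lambda\|$ have mean at most $\sqrt{\pi/(2r)}<t/10$. By Markov's inequality, both are at most $t/2$ with probability at least $\frac12$.

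If this happens and $Z\in E_t$, then $\|\Lambda_{\rm out}-\Lambda\|\ge t/2$, and

$$N\|\Lambda_{Z'}-\Lambda_Z\|=r\|\Lambda_{\rm in}-\Lambda_{\rm out}\|\le3rt\le\min\{D(Z),\,Nt/2\}.$$

Thus $Z'\in E$ and $t/2\le e(Z')<4t$.

Unconditionally, $Z'$ has the law of $Z$, and the removed points are IID and independent of $Z'$. Applying DKW to them gives

$$\tfrac12\,\mathbb P(Z\in E_t)\le2e^{-100\ell}\ \mathbb P\big(Z\in E,\ t/2\le e(Z)<4t\big).$$

Each value of $e$ lies in at most three of these ranges. Summing over $t$ bounds the conditional failure probability by $12e^{-100\ell}\le e^{-\ell}$. ∎

### A.5 Proof of Theorem 3

Fix $y$. Condition on $\mathcal G$ and on the censored scores with the other label. Write $a=a_y$, $m=m_y$ and $G=G^y$. The case $m=0$ is immediate, so assume $a,m>0$.

By Lemma 1, we may represent the remaining scores as $q(U_1),\dots,q(U_m)$. Here $q(u)=G^{-1}(1-u)$, and the $U_i$ are IID uniform on $(0,1)$ conditioned on $\mathcal B$. The map $q$ is nonincreasing, and

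$$d(x)\ge au\qquad\text{whenever }x\le q(u).\tag{3}$$

Put $\ell_j=\ell+j$ and $A_j=\#\{i:U_i\le2^{-j}\}$.

*Step 1: errors within subdomains.* For $j\ge0$, let $B_j=(2^{-j-2},2^{-j}]\cap(0,1)$, and let $N_j$ be the number of $U_i$ in it. Let $\Delta_j$ be the largest distance on $B_j$ between the counting function $u\mapsto\#\{i:U_i\le u\}$ and its linear interpolation across $B_j$. Define

$$D_j=\inf\{W(x):x\le q(u)\text{ for some }u\in B_j\}.$$

Moving points within $B_j$ affects $W$ only at these $x$, and by at most the largest change in the counting function. We can therefore apply Lemma 2, after conditioning on which points lie in $B_j$ and on the values of the others. Except with probability $e^{-\ell_j}$,

$$\Delta_j\le C\big(\sqrt{\ell_jN_j}+\ell_jN_j/D_j\big).\tag{4}$$

*Step 2: crowding near the threshold.* For $j\ge1$, let $r=\ell_j$ and $h=\lceil15m2^{-j}\rceil+r$. Let $\mathcal A_j$ be the event that $\mathcal B$ holds and there are $h$ points in $(0,2^{-j}]$, any $r$ of which can be moved anywhere in $(\frac12,1)$ without violating $\mathcal B$.

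In this step, $\mathbb P$ is the law of the $U_i$ before conditioning on $\mathcal B$. For a set $I$ of $r$ indices, let $\mathcal B_I$ be the event that almost every placement of these points in $(\frac12,1)$ satisfies $\mathcal B$. It depends only on the other points, so $\mathbb P(\mathcal B_I)\le2^r\,\mathbb P(\mathcal B)$. Counting the sets $I$ whose points lie in $(0,2^{-j}]$ and for which $\mathcal B_I$ holds, we get

$$\binom hr\mathbb P(\mathcal A_j)\le\binom mr2^{-jr}\,2^r\,\mathbb P(\mathcal B).$$

Hence $\mathbb P(\mathcal A_j\mid\mathcal B)\le(2em2^{-j}/h)^r\le e^{-\ell_j}$.

The failure probabilities in Steps 1 and 2, over all $j$ and both labels, sum to at most $4e^{-\ell}/(1-e^{-1})<7e^{-\ell}$. From now on, assume that (4) holds for all $j$ and that no $\mathcal A_j$ occurs. The remaining steps are deterministic.

*Step 3: using the instability.* Let $\eta=\max\{\ell\rho,\sqrt{\ell/n}\}$ and $t=\eta/a$. The definition of $\rho$ gives

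$$d(x)>\eta\quad\Longrightarrow\quad W(x)\ge\ell\,d(x)^{2/3}/\eta.\tag{5}$$

Let $G_m$ be the empirical CDF of the $m$ scores. As in [1, Lemma 1], the triangle inequality gives

$$\sup_{x<\hat\theta}|H^y_n(x)-H^y(x)|\le|a-m/n|+\min\{a,m/n\}\,\|G_m-G\|.\tag{6}$$

If $t>2^{-10}$, the last term is at most $2^{10}\eta$, and we are done. Otherwise, let $J$ be the largest integer with $2^{-J-2}>t$. Then $2^{-J}\le8t$. For $j\le J$, we have $1+j\le\log_2(1/\eta)\le\eta^{-1/3}$, and so

$$\ell_j\le\ell\eta^{-1/3}\le n\eta.$$

For $1\le j\le J$, order the points of $(0,2^{-j}]$ from smallest to largest. If $U_i$ has rank above $n\eta$, then $v_n(x)>\eta$ for all $x\le q(U_i)$. By (5), $W(x)\ge\ell_j$ at these $x$. Moving $U_i$ into $(\frac12,1)$ changes $W$ only there, and by at most one. So any $\ell_j$ such points can be moved without violating $\mathcal B$.

Since $\mathcal A_j$ does not occur, $A_j\le15m2^{-j}+3n\eta$. Put $M=\max\{m,an\}$. Since $n\eta\le Mt$, we conclude that

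$$N_j\le A_j\le18M2^{-j}\qquad(0\le j\le J).$$

Also, (3) and (5) give $D_j\ge\ell(a2^{-j-2})^{2/3}/\eta\ge\ell\,2^{-2(j+2)/3}/t$. Substituting both bounds into (4),

$$\Delta_j\le C(1+j)\big(2^{-j/2}\sqrt{\ell M}+2^{-j/3}Mt\big).$$

Therefore $S:=A_J+3\sum_{j<J}\Delta_j\le C(\sqrt{\ell M}+Mt)$.

*Step 4: reassembly.* Let $e_j=2A_{j+1}-A_j$ and $b_j=A_j-m2^{-j}$. The point $2^{-j-1}$ lies one third of the way across $B_j$, so

$$|e_j-e_{j+1}|=|3A_{j+1}-A_j-2A_{j+2}|\le3\Delta_j.$$

As $|e_J|\le A_J$, we have $|e_j|\le S$ for $j\le J$. Since $b_0=0$ and $b_{j+1}=(b_j+e_j)/2$, also $|b_j|\le S$ for $j\le J+1$.

On $B_j$ with $j<J$, the counting function is thus within $S+\Delta_j$ of $mu$. On $(0,2^{-J}]$, it is within $A_J+m2^{-J}$ of $mu$. Hence $m\|G_m-G\|\le C(\sqrt{\ell M}+Mt)$.

Finally, $\min\{a,m/n\}/m=a/M$. The last term of (6) is therefore at most $C(\sqrt{\ell/n}+at)\le C\eta$. ∎

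### A.6 Proof of Proposition 1

*Step 1: a binomial estimate.* Let $V\sim\mathrm{Bin}(N,p)$, with $p\in[\frac14,\frac34]$ and mass function $f$. We claim that

$$f(k)\le CN^{-1/2}\,\mathbb P(V\le k)^{9/10}.\tag{7}$$

Put $z=\max\{1,(Np-k)/\sqrt N\}$. For $j\ge0$ with $k-\sqrt N\le j\le k\le N$,

$$1-\frac{f(j-1)}{f(j)}=\frac{(N+1)p-j}{(N-j+1)p}\le\frac{16z}{\sqrt N}.$$

So $f(k-i)\ge f(k)/2$ for $0\le i\le\sqrt N/(32z)$, and thus $f(k)\le64zN^{-1/2}\,\mathbb P(V\le k)$. If $z>1$, Hoeffding's inequality gives $\mathbb P(V\le k)\le e^{-2z^2}$. In all cases $z\le C\,\mathbb P(V\le k)^{-1/10}$, which proves (7).

*Step 2: reduction to fixed intervals.* We may assume that $n$ is large and that $n^{-1/2}\le\eta<2$. Generate the scores from IID uniform variables $U_i$ through the quantile function of $\mu$, and draw each label given its score. Let $\tau(x)=\mu((-\infty,x))$. Almost surely, for all $x$, we have $X_i<x$ exactly when $U_i<\tau(x)$.

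By DKW, except with probability $Ce^{-cn\eta^2}\le C/(\eta\sqrt n)$, every set of the form $\{U\in\text{interval},\,Y=y\}$ has empirical frequency within $\eta/1000$ of its probability. Suppose this holds and $\rho>\eta$. Then some $x<\hat\theta$ has $d(x)>\eta$ and $W(x)<d(x)^{2/3}/\eta$, and for this $x$ we have $d(x)\le4v(x)$.

Choose $s\in\{\frac12,\frac14,\dots\}$ with $s<v(x)\le2s$. Then

$$s\ge\eta/8,\qquad W(x)\le g_s:=4s^{2/3}/\eta,\qquad\tfrac12\le g_s\le8n^{2/3}s\le ns/10.$$

Let $I=[b,b')$ be the longest interval inside $[\tau(x),\tau(\hat\theta))$ whose endpoints are multiples of $s/32$. Its length lies in $[15s/16,\,2s]$, and it contains $N_I\ge ns/2$ sample points. The probabilities of its two labels differ by at most

$$g_s/n+s/16+6\eta/1000<s/4.$$

Hence $p_I:=\mathbb P(Y=1\mid U\in I)\in[\frac14,\frac34]$.

*Step 3: near ties across one interval.* Fix $s$ and a grid interval $I=[b,b')$ of length at most $2s$, with $p_I\in[\frac14,\frac34]$. Let $e^-$ be the minimum of $\mathrm{err}$ over $\{\tau\le b\}$, and $e^+$ its minimum over $\{\tau\ge b'\}$. Let $\theta_I$ be the largest threshold in the latter set that attains $e^+$. Define

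$$F_I=\{e^+\le e^-,\ \tau(\theta_I)<b'+s/32\},\qquad T_I=F_I\cap\{e^--e^+\le g_s,\ N_I\ge ns/2\}.$$

In the situation of Step 2, some $T_I$ occurs.

Condition on which points fall in $I$ and on all the data outside $I$. This determines $\theta_I$. Moreover, $e^--e^+$ equals a constant minus $2V$, where $V\sim\mathrm{Bin}(N_I,p_I)$ counts the label-1 points in $I$. So $F_I$ is either empty or of the form $\{V\le k\}$, and $T_I$ confines $V$ to at most $3g_s$ values, none above $k$. By (7) and Jensen's inequality,

$$\mathbb P(T_I)\le Cg_s(ns)^{-1/2}\,\mathbb P(F_I)^{9/10}.$$

*Step 4: summation.* Since $\hat\theta$ is the largest minimizer, $F_I$ implies $b<\tau(\hat\theta)<b'+s/32$. So at each scale, only a bounded number of the $F_I$ can occur together, and $\sum_I\mathbb P(F_I)\le C$. There are at most $C/s$ intervals, so Hölder's inequality gives $\sum_I\mathbb P(F_I)^{9/10}\le Cs^{-1/10}$. Summing over scales,

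$$\sum_s\sum_I\mathbb P(T_I)\le\frac C{\eta\sqrt n}\sum_ss^{\frac23-\frac12-\frac1{10}}\le\frac C{\eta\sqrt n}.\qquad∎$$

### A.7 Proof of Theorem 4

*Lower bound.* Under $P_0$, we have $\hat\theta=3$ and $a_1=\frac13$ with probability at least $c$. Theorem 1 then gives $\mathbb E[w]\ge c/(1+L)$. Integrating Theorem 2 over $0<\eta\le c/\sqrt{1+K}$ gives the second term of (1).

*Estimating the instability.* Let $\hat v(x)$ be the fraction of logged scores in $[x,\hat\theta)$, with $\hat v=0$ if $L=0$. Let $\xi\in[0,1]$ be the smallest number such that $v\le4\hat v+\xi$ and $\hat v\le4v+\xi$ everywhere.

For $L\ge1$, given the initial sample, $\hat v$ is distributed as $\Lambda_L\circ v$, where $\Lambda_L$ is a uniform empirical CDF. Chernoff's bound gives $u/2\le\Lambda_L(u)\le2u$, except with probability $2e^{-Lu/8}$. Apply this at the points $u=2^iz/4\le1$ for $i\ge0$, and use monotonicity between them. This yields the following bound, which is trivial for $L=0$:

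$$\mathbb P(\xi>z\mid\text{initial sample})\le Ce^{-cLz}.\tag{8}$$

Define $\hat\rho$ like $\rho$, with $\hat d=\hat v+v_n$ in place of $d$. At each $x$, either $d\le2\xi$ or $d\le8\hat d$, and the same holds with $d$ and $\hat d$ exchanged. Hence

$$\rho\le8\hat\rho+2\xi,\qquad\hat\rho\le8\rho+2\xi.\tag{9}$$

*The band.* The explored data are independent of $\mathcal C$. If $K>n$, their DKW band is therefore ex-post valid and satisfies both claims.

Suppose $K\le n$, and let $\widetilde H^y$ be the empirical version of $H^y$ from the explored data. Use the band $H^y_n\pm r$, where $r=\min\{r_1,r_2\}$ and

$$r_1=\max_y\Big|a_y-\frac{m_y}n\Big|+C\Big(\frac1{\sqrt n}+\frac1{1+L}+\hat\rho\Big),\qquad r_2=\max_y\|H^y_n-\widetilde H^y\|+\frac C{\sqrt K}.$$

If $K=0$, set $r_2=1$. For large enough $C$, Theorem 3 with (8) and (9) shows that radius $r_1$ fails with conditional probability at most $\delta/2$. DKW gives the same for $r_2$. So the band is ex-post valid.

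*Its width.* Let $\varepsilon_n=\max_y\|H^y_n-H^y\|$. This bounds $|a_y-m_y/n|$, and it obeys DKW unconditionally. By (9),

$$r_1\le C\big(\varepsilon_n+n^{-1/2}+(1+L)^{-1}+\xi+\rho\big).$$

The tail bound follows from DKW, (8) and Proposition 1.

Also, $r_2\le\varepsilon_n+\zeta$, where $\zeta$ depends only on the explored data and $\mathbb E\zeta\le C/\sqrt{1+K}$. By independence, Jensen's inequality and Proposition 1,

$$\mathbb E\min\{\rho,\zeta\}\le\int_0^{\mathbb E\zeta}\min\Big\{1,\frac C{\eta\sqrt n}\Big\}\,d\eta\le\frac C{\sqrt n}\log\Big(2+\frac n{1+K}\Big).$$

Since $\mathbb E\varepsilon_n\le C/\sqrt n$ and $\mathbb E\xi\le C/(1+L)$, the upper bound in (1) follows. ∎

### A.8 Proof of Corollary 1

For the lower bounds, we reuse the comparisons above. Under $P_{g,\gamma}$, lowering the threshold from $\theta$ to $g$ reduces the risk by at least $\gamma P(X<g,Y=1)-\mu([g,\theta))$. This quantity increases to $\gamma a_1$ as $g\uparrow\theta$. The argument of A.2 thus gives

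$$\mathbb P(\mathcal E\ge\gamma^*a_1\mid\mathcal C)\ge1-\delta-L\gamma^*a_1.$$

This proves (a). Applied at $P_0$, it also gives the first term of (1).

Under $P_t$, the threshold $3$ has excess risk $2t/3$. The change of measure in A.3 therefore gives $\mathbb P_{P_0}(\mathcal E\ge2t/3)\ge c\min\{1,1/(t\sqrt n)\}$ for $t\le c/\sqrt{1+K}$. Integration gives the second term.

For the upper bound, use the band $H^y_n\pm r$ of A.7. For $x<\hat\theta$, the empirical counterpart of $R(\hat\theta)-R(x)$ is $-W(x)/n\le0$. Coverage therefore implies $R(\hat\theta)-R(x)\le4r$. For $x\ge\hat\theta$, this difference is known from the disclosed region. Hence

$$\mathcal E=\max\Big\{4r,\ \sup_{x\ge\hat\theta}\big(R(\hat\theta)-R(x)\big)\Big\}$$

is an ex-post certificate. The supremum is at most $4\varepsilon_n$, because $\hat\theta$ minimizes the training error. So $\mathbb E[\mathcal E]$ has at most the order in (1). ∎

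## References

[1] Y. Yang, A. Payani, P. Naghizadeh. Generalization error bounds for learning under censored feedback. arXiv:2404.09247.

[2] D. Bitouzé, B. Laurent, P. Massart. A Dvoretzky–Kiefer–Wolfowitz type inequality for the Kaplan–Meier estimator. *Ann. Inst. H. Poincaré Probab. Statist.*, 1999.

[3] R. Kumar, O. Mouchtaki. What is the value of censored data? An exact analysis for the data-driven newsvendor. arXiv:2602.16842.

[4] G. Valdrighi, I. Valera, M. M. Raimundo. Performative prediction with selective labels. arXiv:2610.08272.

[5] E. M. Mansouri. Hidden tails: certifying tail-risk claims under selective labels. arXiv:2611.12713.

[6] W. Fithian, D. Sun, J. Taylor. Optimal inference after model selection. arXiv:1410.2597.

[7] J. Lee, D. Sun, Y. Sun, J. Taylor. Exact post-selection inference, with application to the lasso. *Ann. Statist.*, 2016.

[8] I. Andrews, T. Kitagawa, A. McCloskey. Inference after estimation of breaks. *J. Econometrics*, 2021.

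[9] D. Kivaranovic, H. Leeb. On the length of post-model-selection confidence intervals conditional on polyhedral constraints. *J. Amer. Statist. Assoc.*, 2021.

[10] D. Kivaranovic, H. Leeb. A (tight) upper bound for the length of confidence intervals with conditional coverage. *Electron. J. Stat.*, 2024.

[11] R. Bahadur, L. Savage. The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.*, 1956.

[12] V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 1971.

[13] C. Dwork, J. Lei. Differential privacy and robust statistics. *STOC*, 2009.

[14] J. Schmidt, A. Siegel, A. Srinivasan. Chernoff–Hoeffding bounds for applications with limited independence. *SIAM J. Discrete Math.*, 1995.

[15] F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.

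[16] A. Dvoretzky, J. Kiefer, J. Wolfowitz. Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Ann. Math. Statist.*, 1956.

[17] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.

[18] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
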